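\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The Gaussian Belief Propagation State Estimator Converges on Almost Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Gaussian belief propagation (BP) for distributed static estimation with vector states. We prove that, for scalar joint measurements, the unmodified algorithm converges on almost every large network of bounded degree. More precisely, let the measurement matrices of the nodes follow any compactly supported law with full-rank self measurements, and let the links be placed at random. With probability tending to one, the estimates converge to the centralized maximum likelihood estimate for all measurement values, at a rate independent of the network size. No diagonal dominance, sign symmetry or weak coupling is required, and local redundancy can replace the rank condition. We also find the redundancy threshold for convergence on every network. Beyond it, nodes on which BP converges for almost every wiring can be wired so that it diverges, with arbitrarily large cycle-free depth.
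\end{abstract}

\section{Introduction}

Power grids and sensor networks are often too large for one processor to collect all their measurements. Each node then has to estimate its own state by exchanging messages with its neighbours. Gaussian belief propagation (BP) is a standard method for this task. It is exact on acyclic graphs, and on cyclic graphs its estimates are exact whenever they converge~\cite{WF}. BP has long been seen to work far outside the range covered by theory~\cite{MWJ}. This paper gives an explanation for the state estimator analysed by Marelli, Sui, Fu and Sun~\cite{MSFS}.

Earlier convergence results fall into three groups.

The first group restricts the interactions. It includes diagonal dominance~\cite{WF}, walk-summability~\cite{MJW}, convex decomposability of scalar models~\cite{MVR}, joint restrictions on degree and signal-to-noise ratio~\cite{SMFL}, and the recent cone condition of Watanabe~\cite{Wat}, which contains several block versions of walk-summability.

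The second group treats general linear measurements of vector states. Du et al.~\cite{Du} proved that the information matrices converge, and reduced convergence of the estimates to the stability of one large matrix. Marelli et al.~\cite{MSFS} obtained such results under a local redundancy assumption with a parameter $\eta<1$, and bounded the error by the \emph{cycle-free depth}, the radius of the largest acyclic ball around a node. They also showed that every block row of the large matrix, suitably normalized, is a strict contraction. This gives stability on graphs with a single cycle. On other graphs an additional test is needed~\cite{MSFS,DKM}, and it is not known how often stability actually holds.

The third group concerns random instances. Montanari, Prabhakar and Tse~\cite{MPT} treated a dense measurement matrix with independent symmetric $\pm1$ entries. There, all variance messages of one kind are equal, and the random signs prevent errors from adding coherently. Neither property holds for general measurement matrices.

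Our main result, Theorem~\ref{thm:main}, says that for scalar joint measurements the additional test is almost never needed. Fix any $\eta<1$ and any compactly supported law for the nodes, apart from one explicit degenerate case. If the nodes are linked at random, then with probability tending to one BP converges exponentially, uniformly in the network size. Every such law with full-rank self measurements is covered, however strong the joint measurements are. Two further results describe the worst case. For $\eta<1/2$, BP converges on every graph, subject to an observability condition (Theorem~\ref{thm:every}). For each $\eta>1/2$ it can diverge at arbitrarily large cycle-free depth (Theorem~\ref{thm:bad}). In particular, no sufficient condition checked within a fixed distance of each node can yield the main result.

The proof has three parts. The row bound of~\cite{MSFS} confines all but finitely many modes to a disc of radius close to $\sqrt\eta$. The remaining modes are real, because the two sides of a random link are independent and the kernel $1/(1+V+V')$ is positive definite. Finally, an energy identity shows that real modes are stable.

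The first part adapts Bordenave's proof~\cite{Bor} of Friedman's theorem~\cite{Fri}. Related bounds are known for random lifts~\cite{BCol}, random signs~\cite{MOP} and independent link weights~\cite{SM}. Our weights depend on the whole random graph. We therefore use the conditioning of Bordenave and Caputo~\cite{BCap}, and prove a norm bound that is uniform in the depth of the conditioning. The second part combines the reversal symmetry of non-backtracking operators~\cite{BLM} with the idea of reflection positivity~\cite{FILS}. The third is in the spirit of Lions' energy estimate for domain decomposition~\cite{Lions}; a relation between real modes and the Bethe Hessian appears in~\cite{WFu}.

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:info} treats the information matrices. Sections~\ref{sec:every} and~\ref{sec:almost} prove convergence on every and on almost every network. Section~\ref{sec:ex} gives the divergent example and Section~\ref{sec:con} concludes. Technical proofs are collected in the Appendix.

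\section{Problem Formulation}\label{sec:form}

There are $n$ nodes with unknown vector states $x_i$. We call the end of a link at a node a \emph{port}. We write $h\in i$ if port $h$ belongs to node $i$, $\bar h$ for the other end of its link, and $g\sim h$ if $g$ and $h$ are distinct ports of one node. Every node has at least one port. The self and joint measurements are
\begin{align}
z_i&=C_ix_i+\text{noise},\nonumber\\
z_h=z_{\bar h}&=C_hx_i+C_{\bar h}x_j+\text{noise},\quad h\in i,\ \bar h\in j.\label{eq:model}
\end{align}
The noises are independent and Gaussian. After whitening, we take their covariances to be identities. Put $S_i=C_i^TC_i$ and $b_i=C_i^Tz_i$, and define symmetric matrices $J_\pm$ by
\[
x^TJ_\pm x=\sum_i\|C_ix_i\|^2+\sum_{\text{links}}\|C_hx_i\pm C_{\bar h}x_j\|^2 .
\]
The system is observable if $J_+>0$. The maximum likelihood estimate $\hat x^{ML}$ is then the unique least-squares solution of \eqref{eq:model}.

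We write Algorithm~1 of~\cite{MSFS} in terms of ports. Start from $V_h(0)=0$ and $y_h(0)=0$. For $h\in i$ and $k\ge0$, set $R_g(k)=I+V_g(k)$ and compute
\begin{align}
Q_h(k+1)&=S_i+\sum_{g\sim h}C_g^TR_{\bar g}^{-1}(k)C_g,\nonumber\\
\alpha_h(k+1)&=b_i+\sum_{g\sim h}C_g^TR_{\bar g}^{-1}(k)\big(z_g-y_{\bar g}(k)\big),\nonumber\\
V_h(k+1)&=C_hQ_h^{-1}(k+1)C_h^T,\nonumber\\
y_h(k+1)&=C_hQ_h^{-1}(k+1)\alpha_h(k+1).\label{eq:BP}
\end{align}
The estimate is $\hat x_i(k)=Q_i^{-1}(k)\alpha_i(k)$, where $Q_i$ and $\alpha_i$ are given by the same sums over all ports of $i$.

\begin{ass}\label{ass:1}
There is $\eta\in(0,1)$ such that, with $v=\eta/(1-\eta)$, every port $h\in i$ satisfies $\Omega_h:=S_i+\sum_{g\sim h}C_g^TC_g>0$ and
\begin{equation}
C_h^TC_h\le vS_i+\eta\sum_{g\sim h}C_g^TC_g.\label{eq:red}
\end{equation}
\end{ass}

\begin{rem}
The assumption of~\cite{MSFS} is $\Omega_h>0$ and $C_h^TC_h\le\eta\Omega_h$, which implies \eqref{eq:red} with the same $\eta$. Assumption~\ref{ass:1} also holds whenever all $S_i>0$: take $v\ge\max\|C_hS_i^{-1}C_h^T\|$.
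\end{rem}

Next we define the random network, in which joint measurements are scalar. Each port has a \emph{class} $s(h)$ from a finite set, and only ports of equal class can be linked. Classes may represent regions or kinds of sensor, and a single class is the basic case. The \emph{description} of a node consists of its matrix $C_i$ and the ordered list of its ports, with their rows $C_h$ and classes.

Let $\nu$ be a probability law on a compact set of descriptions that satisfy Assumption~\ref{ass:1} with a common $\eta$. In particular, dimensions are bounded and degrees are at most some $\Delta$. Every class is assumed to occur with positive probability. For even $n$, draw $n$ independent descriptions from $\nu$, conditioned on each class having an even number of ports. Then link the ports of each class by an independent uniform perfect matching. We say that an event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

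Loops and double links may occur, and all formulas below allow them. With one class, the probability of having none is bounded away from zero~\cite{Bol}, so our results also hold for a uniform simple graph with the given degrees.

\begin{ass}\label{ass:2}
There is no nonzero real vector $(c_s)$, indexed by the classes, such that the equations $C_ix=0$ and $C_hx=c_{s(h)}$, $h\in i$, are solvable for $\nu$-almost every description.
\end{ass}

\begin{rem}
Assumption~\ref{ass:2} holds if each class occurs, with positive probability, at a node with $S_i>0$. It excludes, for example, measurements $x_i+x_j$ without any self measurement. Remark~\ref{rem:nec} shows that it is necessary for stability.
\end{rem}

\section{Convergence Analysis for Information Matrices}\label{sec:info}

This section reduces the problem to the stability of one matrix. Here and in Section~\ref{sec:every}, the graph and all dimensions are arbitrary, and Assumption~\ref{ass:1} is in force. The first lemma is a version of Lemmas~1--3 of~\cite{MSFS}.

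\begin{lem}\label{lem:V}
The matrices $V_h(k)$ increase to limits $V_h\le vI$, and $\|V_h-V_h(k)\|\le v(1+v)\eta^k$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:V}.
\end{proof}

Symbols without the argument $k$ denote limits. Define $G_h=G_{\bar h}=(I+V_h+V_{\bar h})^{-1}$ and
\begin{equation}
(Ay)_h=-C_hQ_h^{-1}\sum_{g\sim h}C_g^TR_{\bar g}^{-1}y_{\bar g}.\label{eq:A}
\end{equation}

\begin{lem}\label{lem:node}
Given complex vectors $b$ and $w_g$, $g\in i$, put
\begin{align*}
x_i&=Q_i^{-1}\Big(b-\sum_{g\in i}C_g^TR_{\bar g}^{-1}w_g\Big),\\
y_h&=C_hQ_h^{-1}\Big(b-\sum_{g\sim h}C_g^TR_{\bar g}^{-1}w_g\Big),
\end{align*}
and $r_h=R_{\bar h}^{-1}(C_hx_i+w_h)$. Then
\begin{gather}
S_ix_i+\sum_{h\in i}C_h^Tr_h=b,\label{eq:bal}\\
C_hx_i=y_h-V_hr_h,\qquad r_h=G_h(y_h+w_h).\label{eq:port}
\end{gather}
\end{lem}
\begin{proof}
Equation \eqref{eq:bal} restates the definition of $x_i$. It can be rewritten as $Q_hx_i+C_h^Tr_h=b-\sum_{g\sim h}C_g^TR_{\bar g}^{-1}w_g$. Multiplying by $C_hQ_h^{-1}$ gives the first identity in \eqref{eq:port}. Substituting it in the definition of $r_h$ gives the second.
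\end{proof}

\begin{lem}\label{lem:conv}
If $J_\pm$ is singular, then $\pm1$ is an eigenvalue of $A$. If $\|A^k\|\le K\theta^k$ for all $k$, where $\eta<\theta<1$, then $J_+>0$ and
\[
\|\hat x(k)-\hat x^{ML}\|\le K'\theta^k\|z\|
\]
for all $k\ge1$ and all measurement vectors $z$. The constant $K'$ depends only on $K$, $\theta$, $\eta$ and a compact set of admissible descriptions containing those of the nodes.
\end{lem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\begin{rem}\label{rem:nec}
If Assumption~\ref{ass:2} fails, the solutions $x$ at the individual nodes almost surely form a nonzero null vector of $J_-$. Then $-1$ is an eigenvalue of $A$ for every wiring.
\end{rem}

\section{Convergence of the Estimates on Every Network}\label{sec:every}

This section derives an energy identity for the eigenvectors of $A$. Suppose that $Ay=\lambda y$ with $\lambda\ne0$, and put $u=1/\lambda$. Apply Lemma~\ref{lem:node} with $b=0$ and $w_h=uy_{\bar h}$. Its outputs are the given $y_h$. Define $e_h=\re\,(C_hx_i)^*r_h$.

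\begin{lem}\label{lem:energy}
At every node,
\begin{equation}
x_i^*S_ix_i+\sum_{h\in i}e_h=0.\label{eq:E1}
\end{equation}
On every link, with $\phi=G_hy_h$ and $\psi=G_hy_{\bar h}$,
\begin{align}
e_h+e_{\bar h}={}&\|\phi\|^2+\|\psi\|^2+2\re\,\phi^*T_h\psi\nonumber\\
&+(1-|u|^2)(\phi^*V_{\bar h}\phi+\psi^*V_h\psi),\label{eq:E2}
\end{align}
where $T_h=(\re u)I+\mathrm{i}(\im u)(V_{\bar h}-V_h)$. For $u=\pm1$ the right side equals $\|r_h\|^2$.
\end{lem}
\begin{proof}
Multiplying \eqref{eq:bal} by $x_i^*$ gives \eqref{eq:E1}. By \eqref{eq:port}, $r_h=\phi+u\psi$ and $C_hx_i=(I+V_{\bar h})\phi-uV_h\psi$. Hence
\begin{align*}
e_h={}&\phi^*(I+V_{\bar h})\phi-|u|^2\psi^*V_h\psi\\
&+\re\big[u\,\phi^*(I+V_{\bar h}-V_h)\psi\big].
\end{align*}
Adding the same formula for $\bar h$ gives \eqref{eq:E2}.
\end{proof}

\begin{thm}\label{thm:every}
Suppose that $\eta<1/2$, or more generally that $\|V_h-V_{\bar h}\|<1$ on every link. Then $A$ has spectral radius less than one if and only if $J_+>0$ and $J_->0$. In that case $\hat x(k)\to\hat x^{ML}$ exponentially.
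\end{thm}
\begin{proof}
If $\eta<1/2$, then $0\le V_h,V_{\bar h}\le vI$ with $v<1$, so the general condition holds. Let $Ay=\lambda y$ with $|\lambda|\ge1$. If $u\ne\pm1$, then $\|T_h\|<1$, and \eqref{eq:E2} is positive unless $\phi=\psi=0$. Summing \eqref{eq:E1} over the nodes gives $y=0$.

If $u=\pm1$, the same sum gives $C_ix_i=0$ and $r_h=0$ everywhere. By \eqref{eq:port}, $C_hx_i=y_h$ and $y_h\pm y_{\bar h}=0$. Thus $J_\pm x=0$, and $J_\pm>0$ forces $y=0$. The remaining claims follow from Lemma~\ref{lem:conv}.
\end{proof}

\begin{rem}
For real $u$ the proof does not use the bound on $V_h-V_{\bar h}$. Thus, for any $\eta<1$, an eigenvalue outside the unit circle must be non-real.
\end{rem}

\section{Convergence of the Estimates on Almost Every Network}\label{sec:almost}

We now turn to the random network, with any $\eta<1$. We first symmetrize $A$, then study its limit on an infinite tree, and finally return to the finite network.

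Let $(\Pi f)_h=f_{\bar h}$. For ports $g\sim h$ of node $i$, define
\begin{equation}
N_{hg}=-\frac{C_hQ_i^{-1}C_g^T}{\sqrt{G_hG_g}\,R_{\bar h}R_{\bar g}},\label{eq:N}
\end{equation}
and set all other entries of $N$ to zero. The matrix $N$ is symmetric. Put $M=N\Pi$, $G=\mathrm{diag}(G_h)$ and $\omega_h=G_hR_h$. Note that $(1+2v)^{-1}\le G_h\le1$ and $1-\eta\le\omega_h\le1$. The inequality below is the row bound of~\cite[Lemma~5]{MSFS} in these coordinates.

\begin{lem}\label{lem:row}
We have $M=G^{1/2}AG^{-1/2}$ and
\begin{equation}
\sum_{g\sim h}N_{hg}^2\,\omega_{\bar g}\le\eta\,\omega_h.\label{eq:row}
\end{equation}
\end{lem}
\begin{proof}
Since $Q_i=Q_h+C_h^TC_h/R_{\bar h}$, we have $C_hQ_h^{-1}Q_i=C_h/(G_hR_{\bar h})$. Hence $N_{hg}=-\sqrt{G_h/G_g}\,C_hQ_h^{-1}C_g^T/R_{\bar g}$, which is the first claim. The left side of \eqref{eq:row} is then $G_hC_hQ_h^{-1}(Q_h-S_i)Q_h^{-1}C_h^T\le G_hV_h$, and $V_h\le\eta R_h$.
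\end{proof}

The limiting tree is built as follows. Draw a description from $\nu$ biased by its degree, and choose one of its ports uniformly. A \emph{branch of class} $s$ starts with such a pair, conditioned on the chosen port having class $s$. Each other port $g$ of that node is linked to an independent branch of class $s(g)$. Now let $s$ have the law of the class of the chosen port, and link two branches of class $s$ through their chosen ports $o$ and $\bar o$. Given $s$, these branches $\tau_o$ and $\tau_{\bar o}$ are independent and identically distributed. Lemmas~\ref{lem:V}, \ref{lem:node}, \ref{lem:energy} and~\ref{lem:row} hold on this tree, and $V_o$ depends only on $\tau_o$.

A function $f$ of the rooted tree gives a value $f_h$ at every port, by moving the root to $h$. It also gives values on a finite network, by unfolding the network into a tree from $h$. We call $f$ \emph{local} if it is bounded, measurable and depends on a fixed neighbourhood of the root. We call it \emph{quasi-local} if it is a uniform limit of local functions. By Lemma~\ref{lem:V}, $V_o$ is quasi-local.

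We use two standard facts. First, for quasi-local $f$,
\begin{equation}
\frac{1}{\#\text{ports}}\sum_hf_h\to\E f_o\quad\text{in probability}.\label{eq:LLN}
\end{equation}
Indeed, the fixed-radius neighbourhoods of two independent uniform ports converge in total variation to those of two independent trees, and Chebyshev's inequality applies. The parity conditioning is harmless, since for even $n$ it has probability at least $2^{-\#\text{classes}}$. Second, such a limit satisfies the mass transport principle~\cite{AL}: $\E\sum_hF(o,h)=\E\sum_hF(h,o)$ for every nonnegative function $F$ of the tree and two of its ports.

On the complex space $L^2$ of functions of the rooted tree, define
\[
(\Theta f)_o=f_{\bar o},\quad(\mathcal Nf)_o=\sum_{g\sim o}N_{og}f_g,\quad\mathcal M=\mathcal N\Theta .
\]
By mass transport, $\Theta$ and $\mathcal N$ are bounded and self-adjoint.

A \emph{colouring} is a local function with finitely many values, each of positive probability. Given a colouring, let $P$ be the orthogonal projection that averages a vector over the ports of each colour. Let $\mathcal P$ be the conditional expectation given the colour of $o$. The next lemma says that, once these averages are removed, errors decay at the rate suggested by \eqref{eq:row}.

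\begin{lem}\label{lem:bulk}
For every $\theta\in(\sqrt\eta,1)$ there is $K$ with the following property. For every $k$ there is a colouring such that, w.h.p.,
\begin{equation}
\|(M(I-P))^j\|\le K\theta^j,\qquad 0\le j\le k.\label{eq:bulk}
\end{equation}
\end{lem}
\begin{proof}
See Appendices~\ref{app:bulk} and~\ref{app:match}.
\end{proof}

\begin{lem}\label{lem:plus}
Every point of the spectrum of $\mathcal M$ with $|\lambda|>\sqrt\eta$ is an eigenvalue. Its eigenfunctions have the form $f_o=\sqrt{G_o}\,y_o$, where $y_o$ depends only on $\tau_o$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:plus}.
\end{proof}

The following lemma is the central step.

\begin{lem}\label{lem:real}
Under Assumption~\ref{ass:2}, every eigenvalue of $\mathcal M$ with $|\lambda|>\sqrt\eta$ is real and satisfies $|\lambda|<1$. If $\sum_{h\in i}C_h^TC_h\le\gamma S_i$ for some $\gamma>0$ and $\nu$-almost every description, then also $|\lambda|\le\gamma/(1+\gamma)$.
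\end{lem}
\begin{proof}
Take an eigenfunction $f=\sqrt G\,y$ as in Lemma~\ref{lem:plus}, so that $Ay=\lambda y$ on the tree.

\emph{The eigenvalue is real.} Suppose that it is not. We have $\lambda\langle\Theta f,f\rangle=\langle\Theta f,\mathcal N\Theta f\rangle$, and both inner products are real. Hence $\langle\Theta f,f\rangle=0$. On the other hand, independence of the two branches gives
\begin{align*}
\langle\Theta f,f\rangle&=\E\,\frac{y_{\bar o}^*\,y_o}{1+V_o+V_{\bar o}}\\
&=\int_0^\infty e^{-t}\,\E\big|\E[y_oe^{-tV_o}\mid s]\big|^2\,dt .
\end{align*}
So $\E[y_oe^{-tV_o}\mid s]=0$ for all $t\ge0$. Exponentials span a dense subspace of $C[0,v]$, and therefore
\begin{equation}
\E[y_o\mid s,V_o]=0.\label{eq:centred}
\end{equation}

Iterating \eqref{eq:A} gives $\lambda^jy_o=\sum_h(A^j)_{oh}y_h$. The sum is over the ports at depth $j$ in $\tau_o$ that point towards the root. The coefficients depend only on the descriptions at depths less than $j$ and on the values $V_h$ at these ports. Given this information, the $y_h$ are independent, and they are centred by \eqref{eq:centred}. Using mass transport,
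\begin{align*}
|\lambda|^{2j}\,\E|y_o|^2&=\E\sum_h(A^j)_{oh}^2|y_h|^2\\
&=\E\Big[|y_o|^2\sum_h(A^j)_{ho}^2\Big].
\end{align*}
Symmetry of $N$ gives $(M^j)_{ho}=(M^j)_{\bar o\bar h}$. Paths in a tree are unique, so iterating \eqref{eq:row} bounds the last sum by $(1+2v)\eta^j/(1-\eta)$. Letting $j\to\infty$ gives $|\lambda|\le\sqrt\eta$, a contradiction.

\emph{The eigenvalue is stable.} We may now take $y$ real. Put $u=1/\lambda$, and let $i$ be the node of $o$. By \eqref{eq:E1} and mass transport,
\begin{equation}
2\,\E\big[x_i^TS_ix_i/\deg i\big]+\E[e_o+e_{\bar o}]=0.\label{eq:E3}
\end{equation}
If $|u|<1$, then \eqref{eq:E2} forces $y=0$. If $u=\pm1$, then almost surely $C_ix_i=0$ and $r_o=0$. Thus $C_ox_i=y_o=\mp y_{\bar o}$. Since $y_o$ and $y_{\bar o}$ are independent given $s$, we get $y_o=c_s$ for some constants $c_s$. The same relations hold almost surely at every port of $i$. Assumption~\ref{ass:2} then gives $c=0$, so again $y=0$. Hence $|\lambda|<1$.

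\emph{The explicit bound.} We now have $1<|u|<\eta^{-1/2}$. Let $\xi_o=C_ox_i$, and define $\xi_{\bar o}$ likewise. Put $p=V_o/R_o$, $q=V_{\bar o}/R_{\bar o}$ and $t=\sqrt{pq}\le\eta$. By Lemma~\ref{lem:node}, $r_o=(1-q)(\xi_o+u\xi_{\bar o})+uqr_{\bar o}$, and symmetrically for $\bar o$. Solving these two equations yields
\[
r_o=\xi_o+\frac{q(u^2-1)\xi_o+u(1-t^2)\xi_{\bar o}}{1-u^2t^2}.
\]
Since $q\xi_o^2+p\xi_{\bar o}^2\ge2t|\xi_o\xi_{\bar o}|$, it follows that
\begin{align*}
e_o+e_{\bar o}&\ge\xi_o^2+\xi_{\bar o}^2-2\frac{|u|+t}{1+|u|t}|\xi_o\xi_{\bar o}|\\
&\ge(1-|u|)(\xi_o^2+\xi_{\bar o}^2).
\end{align*}
Thus \eqref{eq:E3} gives $(\gamma^{-1}+1-|u|)\,\E\xi_o^2\le0$. If $\xi$ vanished, so would $r$ and $y=\xi+Vr$. Hence $|u|\ge1+\gamma^{-1}$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Consider the random network of Section~\ref{sec:form}, with scalar joint measurements, under Assumptions~\ref{ass:1} and~\ref{ass:2}. There is $\theta_\star<1$ such that the following holds. For every $\theta\in(\theta_\star,1)$ there is $K$, independent of $n$, such that w.h.p.\ the system is observable and
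\begin{equation}
\|\hat x(k)-\hat x^{ML}\|\le K\theta^k\|z\|\label{eq:main}
\end{equation}
for all $k\ge1$ and all $z$ simultaneously. If $\sum_{h\in i}C_h^TC_h\le\gamma S_i$ almost surely, one can take
\[
\theta_\star=\max\{\sqrt\eta,\ \gamma/(1+\gamma)\}.
\]
\end{thm}
\begin{proof}
Let $\theta_\star$ be the larger of $\sqrt\eta$ and the spectral radius of $\mathcal M$. By Lemmas~\ref{lem:plus} and~\ref{lem:real}, $\theta_\star<1$, and it is at most the displayed value when $\gamma$ exists. Fix $\theta_1\in(\theta_\star,\theta)$. Choose $K_1$ so that $\|\mathcal M^j\|\le K_1\theta_1^j$ for all $j$, and so that Lemma~\ref{lem:bulk} holds with $\theta_1$ and $K_1$.

Given $k$, take the colouring from that lemma and put $M_0=M(I-P)$. In the basis of normalized colour indicators, \eqref{eq:LLN} shows that the entries of $PM^jP$ converge to those of $\mathcal P\mathcal M^j\mathcal P$. Hence, w.h.p., for all $j\le k$,
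\[
\|M_0^j\|\le K_1\theta_1^j,\qquad\|PM^jP\|\le2K_1\theta_1^j .
\]
Expand $(M_0+MP)^k$ and group the terms by the first and last occurrence of $MP$. This gives
\[
M^k=M_0^k+\sum_{a+j+b=k-1}M_0^aM\,(PM^jP)\,M_0^b .
\]
By \eqref{eq:row}, $\|M\|\le\Delta/\sqrt{1-\eta}$. Thus $\|M^k\|\le K_2k^2\theta_1^k$ w.h.p., where $K_2$ does not depend on $k$ or $n$.

Fix one $k$ for which this bound is at most $\theta^k$. Submultiplicativity then gives $\|M^j\|\le K_3\theta^j$ for all $j$, on a single event of high probability. Lemmas~\ref{lem:row} and~\ref{lem:conv} complete the proof.
\end{proof}

\begin{rem}
The number of iterations needed for a given accuracy does not grow with $n$. The bound \eqref{eq:main} also holds for $k$ far beyond the cycle-free depth, when the messages have gone round every cycle many times. The law $\nu$ may be concentrated on finitely many descriptions chosen by an adversary.
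\end{rem}

\section{A Divergent Example}\label{sec:ex}

This section shows that the threshold in Theorem~\ref{thm:every} is sharp, and that Theorem~\ref{thm:main} does not extend to every wiring.

\begin{thm}\label{thm:bad}
For each $\eta\in(1/2,1)$ there are four descriptions with scalar joint measurements, $\Omega_h>0$ and $C_h^TC_h\le\eta\Omega_h$, having the following property. They can be assembled into networks of arbitrarily large cycle-free depth with $J_\pm>0$, on which $\hat x(k)$ is unbounded for almost every $z$.
\end{thm}
\begin{proof}
We use the following nodes. Only leaves have a self measurement.
\begin{itemize}
\item A \emph{leaf} has a scalar state, $S_i=1/\eta$, and one port with coefficient $1$.
\item A \emph{relay} has a scalar state, one main port with coefficient $1$, and two auxiliary ports with coefficient $(2\eta)^{-1/2}$.
\item A node of type $\mathsf a$ has a scalar state and $D\ge3$ ports with coefficient $1$.
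\item A node of type $\mathsf b$ has a state in the zero-sum subspace of $\mathbb R^d$. Each of the $d$ coordinates is read by one main and two auxiliary ports, as in a relay.
\end{itemize}
All $\Omega_h$ are positive definite. The inequality $C_h^TC_h\le\eta\Omega_h$ follows for auxiliary ports from $1/(2\eta)\le\eta+1/2$, and is immediate for the others.

Link the $\mathsf a$-nodes to the main ports of the $\mathsf b$-nodes along a $(D,d)$-biregular bipartite graph. Such graphs exist with arbitrarily large girth~\cite{FLSUW}. To each auxiliary port of a $\mathsf b$-node attach a binary tree with $l$ levels, made of relays and leaves. A null vector of $J_\pm$ vanishes at the leaves, and then successively at all other nodes. So $J_\pm>0$.

Take $z=1$ on the links between $\mathsf a$- and $\mathsf b$-nodes, and $z=0$ elsewhere. The trees send mean zero and, in the limit, variance $t_l=\eta+\dots+\eta^l$. By symmetry, the messages on the bipartite graph have values $V_{\mathsf a},y_{\mathsf a},V_{\mathsf b},y_{\mathsf b}$ that depend only on the type of the sender. The rows of the main ports of a $\mathsf b$-node sum to zero. Hence \eqref{eq:BP} gives
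\[
y_{\mathsf a}(k+1)=1-y_{\mathsf b}(k),\quad y_{\mathsf b}(k+1)=-g_k\big(1-y_{\mathsf a}(k)\big),
\]
where $g_k=V_{\mathsf b}(k+1)/(1+V_{\mathsf a}(k))>0$. The limits satisfy
\[
V_{\mathsf a}\le\frac{1+v}{D-1},\qquad V_{\mathsf b}=\frac{d-1}{d/t_{l+1}+1/(1+V_{\mathsf a})}.
\]
As $l,d,D\to\infty$, $\lim_kg_k$ tends to $v>1$. Fix $l,d,D$ so that $\lim_kg_k>1$.

Now $y_{\mathsf b}(1)\ne0$ and $y_{\mathsf b}(k+2)=-g_{k+1}y_{\mathsf b}(k)$. Therefore $\hat x_{\mathsf a}(k+1)=1-y_{\mathsf b}(k)$ is unbounded. The vectors $z$ with bounded estimates form a linear subspace, which is thus proper.
\end{proof}

\begin{rem}
Let $\nu$ give positive mass to these four descriptions, with one class. Theorem~\ref{thm:main} applies to it. By \eqref{eq:LLN}, for each fixed radius, every acyclic neighbourhood of the divergent networks occurs w.h.p.\ in the random network. A test in which each node inspects the descriptions within a fixed distance therefore cannot both accept the random network and reject the divergent ones.
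\end{rem}

\section{Conclusion}\label{sec:con}

With scalar joint measurements, the Gaussian BP state estimator converges on almost every large network of bounded degree, at a rate independent of the size and with no restriction on the coupling strength. Convergence on every network has the threshold $\eta=1/2$, and large cycle-free depth does not move it.

The boundary value $\eta=1/2$ is not decided here. Theorem~\ref{thm:main} also leaves out vector-valued joint measurements, because the integral representation in Lemma~\ref{lem:real} uses that $V_o$ and $V_{\bar o}$ commute.

\appendix

\subsection{Proof of Lemma~\ref{lem:V}}\label{app:V}

The update of $V$ is monotone and $V_h(0)=0$, so the sequence increases. If all $V_g(k)\le vI$, then \eqref{eq:red} gives
\[
Q_h(k+1)\ge S_i+(1-\eta)\sum_{g\sim h}C_g^TC_g\ge v^{-1}C_h^TC_h .
\]
The middle term is at least $(1-\eta)\Omega_h>0$. Hence $V_h(k+1)\le vI$, and the limits exist.

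Suppose that $R_g\le(1+\delta)R_g(k)$ for all $g$. Then $Q_h(k+1)\le(1+\delta)Q_h$, so $V_h\le(1+\delta)V_h(k+1)$. Since $V_h(k+1)\le\eta R_h(k+1)$, we get $R_h\le(1+\eta\delta)R_h(k+1)$. Starting from $\delta=v$ at $k=0$ gives $V_h-V_h(k)\le v\eta^kR_h(k)$, which proves the bound.

\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

Let $J_\pm x=0$ with $x\ne0$, and put $y_h=C_hx_i$. Then $S_ix_i=0$ and $y_{\bar g}=\mp C_gx_i$ for $g\in i$, so \eqref{eq:A} gives $Ay=\pm y$. Also $y\neq0$, because $\Omega_h>0$. This proves the first claim, and shows that stability implies $J_+>0$.

Write \eqref{eq:BP} as $y(k+1)=A(k)y(k)+\beta(k)$. Up to a permutation, the update is block diagonal over the nodes. By Lemma~\ref{lem:V} and compactness, $\|A(k)-A\|=O(\eta^k)$ and $\|\beta(k)-\beta\|=O(\eta^k)\|z\|$, uniformly in $n$. Put $y=(I-A)^{-1}\beta$ and $\epsilon_k=\theta^{-k}\|y(k)-y\|$. Variation of constants and $\eta<\theta$ give
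\[
\epsilon_k\le O(\|z\|)+\sum_{j<k}O(\eta^j)\epsilon_j .
\]
By Gronwall's inequality, $\epsilon_k=O(\|z\|)$. So $\hat x(k)$ converges to some $x$ at the stated rate.

Apply Lemma~\ref{lem:node} with $b=b_i$ and $w_h=y_{\bar h}-z_h$. By \eqref{eq:port},
\[
r_h=r_{\bar h}=G_h(y_h+y_{\bar h}-z_h)=C_hx_i+C_{\bar h}x_j-z_h .
\]
Thus \eqref{eq:bal} is the system of normal equations, and $x=\hat x^{ML}$.

\subsection{Proof of Lemma~\ref{lem:bulk}}\label{app:bulk}

We use the following result on random matchings with fixed weights. It is essential that $K$ does not depend on $c$ or on the number of colours.

\begin{lem}\label{lem:match}
Let $\Delta,\kappa\ge1$ and $0<\sqrt\rho<\theta<1$. There is $K=K(\Delta,\kappa,\rho,\theta)$ with the following property. Take $n$ nodes with at most $\Delta$ ports each. Give the ports colours $a(h)$, each colour being used at least $cn$ times. Let $a\mapsto\bar a$ be an involution of the colours. Choose a perfect matching uniformly among those joining each colour $a$ to $\bar a$, assuming that one exists. Let $N$ be a fixed real symmetric matrix supported on the pairs $g\sim h$, such that
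\begin{equation}
\sum_{g\sim h}N_{hg}^2\,\omega(\overline{a(g)})\le\rho\,\omega(a(h))\label{eq:row2}
\end{equation}
for some numbers $\omega(a)\in[1/\kappa,1]$. Then, for fixed $c>0$ and $k$, we have $\|(N\Pi(I-P))^k\|\le K\theta^k$ with probability tending to one, uniformly in the remaining data.
\end{lem}

Partition the support of $\nu$, up to a null set, into finitely many cells of positive mass and small diameter. Within a cell, the dimensions, degree and classes are to be constant. Let $t_0(h)$ be the class of $h$. Let $t_{j+1}(h)$ record the cell of the node of $h$, the position of $h$ among its ports, and the list $(t_j(\bar g))_{g\sim h}$. Note that $t_{j+1}(h)$ determines $t_j(h)$. For a depth $r$, define
\[
a(h)=\big(t_r(h),t_r(\bar h)\big),
\]
and let $\bar a$ be the reversed pair. Every colour that can occur has positive probability on the tree. By \eqref{eq:LLN}, w.h.p.\ each is used at least $cn$ times, for some $c>0$.

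Condition on the descriptions and on the colours of all ports. Any matching that joins each colour $a$ to $\bar a$ produces the same values $t_j(h)$ for $j\le r$, by induction on $j$. It therefore produces the same colours. Conversely, a matching that produces these colours joins $a$ to $\bar a$. So the conditional law of the matching is the one in Lemma~\ref{lem:match}.

Let $V_h'\in[0,v]$ be the result of $r$ iterations when each description is replaced by a fixed representative of its cell. It is a function of $t_r(h)$. Given $\delta>0$, Lemma~\ref{lem:V} and uniform continuity give $|V_h-V'_h|\le\delta$ for all ports, if we first take $r$ large and then the cells small.

Define $N'$ and $\omega'$ by the formulas for $N$ and $\omega$, using the true descriptions and replacing $V$ by $V'$, also in $Q_i$. Under our conditioning, $N'$ is fixed and symmetric, and $\omega'_h$ depends only on $a(h)$. Moreover, $\|N-N'\|=O(\delta)$ and $|\omega_h-\omega'_h|=O(\delta)$. For small $\delta$, \eqref{eq:row} therefore implies \eqref{eq:row2} for $N'$, with $\rho=(\eta+\theta^2)/2$ and $\kappa=1/(1-\eta)$.

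Lemma~\ref{lem:match} now gives \eqref{eq:bulk} for $N'\Pi$, with $K$ independent of $\delta$ and $k$. Taking $\delta$ small enough in terms of $k$ gives \eqref{eq:bulk} for $M$, with $K+1$ in place of $K$.

\subsection{Proof of Lemma~\ref{lem:match}}\label{app:match}

Let $k\ge1$. Below, $K_0$ denotes constants that depend only on $\Delta,\kappa,\rho,\theta$, and $n$ is large in terms of these, $c$ and $k$.

\emph{Step 1: Paths.} In this proof a \emph{link} is any pair $e=\{h,g\}$ of distinct ports with $a(g)=\overline{a(h)}$. Let $1_e$ indicate that $e$ is in the matching, and let $1/p_e$ be the number of ports of colour $a(h)$. Put $X_{hg}=X_e=1_e-p_e$ for links, and $X_{hg}=0$ otherwise. Then $\|X-\Pi(I-P)\|\le1/(cn)$, and
\[
\sum_g|X_{hg}|\le2,\qquad\sum_gX_{hg}^2\le1,\qquad|N_{hg}|\le\sqrt\kappa .
\]

A \emph{path} with $j$ steps is a sequence $(h_1,g_1,\dots,h_j,g_j)$ in which each $\{h_t,g_t\}$ is a link and $g_t\sim h_{t+1}$. In particular, a step is never followed by its reversal. The weight of the path is
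\[
w=\prod_{t\le j}X_{h_tg_t}\prod_{t<j}N_{g_th_{t+1}},
\]
which is unchanged if the path is reversed. For fixed $h_1$, induction with \eqref{eq:row2} gives $\sum w^2\omega(a(g_j))\le\rho^{j-1}\omega(\overline{a(h_1)})$. Hence, for every matching,
\begin{equation}
\sum_{\text{$j$-step paths from }h_1}w^2\le\kappa\rho^{j-1}.\label{eq:l2}
\end{equation}

The \emph{graph} of a path is the multigraph of the nodes and distinct links that it uses. Call a path \emph{tame} if its graph has at most one cycle. The entries of $X(NX)^{k-1}$ are sums of weights of $k$-step paths. Let $B$ be the symmetric matrix obtained by keeping only the tame paths. We claim that w.h.p.
\begin{equation}
\|X(NX)^{k-1}-B\|=O(\log n/n).\label{eq:tame}
\end{equation}

Any $t\le k$ given links are all present with probability at most $(2/(cn))^t$. By first moments, w.h.p.\ no connected subgraph of the network with at most $k$ links has two cycles, and at most $\log n$ nodes lie on cycles of length at most $k$.

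Bound $|X_e|$ by $1_e+p_e$ and expand. Each step then either follows the matching or is a jump of weight $p_e$. A path is tame if every jump lands at distance more than $k$ from all nodes visited earlier and from all those cycles. The other landing ports have total weight $O(\log n/n)$. This bounds the absolute row sums of the symmetric matrix in \eqref{eq:tame}, and proves the claim. Since $\|N\|\le\Delta\sqrt\kappa$, it remains to bound $\|B\|$.

Choose $\Lambda$ with $\sqrt\rho\,e^{2/\Lambda}<\theta$. Choose an even $m$ such that $L=mk$ lies between $\Lambda\log n$ and $2\Lambda\log n$. Then $\operatorname{tr}B^m$ is a sum over \emph{circuits}. A circuit consists of $m$ tame $k$-step paths, called \emph{legs}, each starting at the port where the previous one ends, cyclically. Its weight is the product of their weights. Let $\chi$ be the cycle rank of its graph. Call a link \emph{lone} if the circuit uses it once and it shares no port with another link of the circuit. Let $\ell$ be the number of lone links.

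\emph{Step 2: Circuits with $\chi+\ell$ large.} Suppose that a circuit uses link $e$ exactly $m_e$ times. We show that
\begin{equation}
\Big|\E\prod_eX_e^{m_e}\Big|\le2^{\Delta/c}n^{-\ell/3}\sum_T\prod_{e\in T}p_e\prod_{e\notin T}p_e^{m_e},\label{eq:mom}
\end{equation}
where $T$ runs over the sets of pairwise disjoint non-lone links of the circuit.

For each non-lone link write $X_e^{m_e}=\zeta_e1_e+(-p_e)^{m_e}$, where $|\zeta_e|\le1$ is deterministic. Expand the product, and let $T$ be the set of links contributing $1_e$. Different colour pairs $\{a,\bar a\}$ are matched independently, so consider one of them, with $p_e=p$. A set of $j$ disjoint links is present with probability $p^jF(j)$, where
\[
F(j)=\prod_{0\le t<j}(1-\mu_tp)^{-1}.
\]
Here $\mu_t=t$ if $a\ne\bar a$, and $\mu_t=2t+1$ if $a=\bar a$.

If this colour pair has $j$ links in $T$ and $\ell'$ lone links, their expectation is $p^{j+\ell'}$ times the $\ell'$-th forward difference of $F$ at $j$. The coefficient of $p^d$ in $\log F(j)$ is a polynomial in $j$ of degree $d+1\le2d$. So the coefficient of $p^d$ in $F(j)$ is a polynomial of degree at most $2d$. For $j\le L$ it lies between $0$ and $(\sum_{t<j}\mu_t)^d\le L^{2d}$. The difference removes all terms with $2d<\ell'$, and its modulus is at most
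\[
2^{\ell'}\sum_{d\ge\ell'/2}(L^2p)^d\le2n^{-\ell'/3}.
\]
There are at most $\Delta/c$ colours, so \eqref{eq:mom} follows.

We sum the products in \eqref{eq:mom} by generating the circuit and $T$ together. The starting port has at most $\Delta n$ choices. At each step, the departure port and the entry of $N$ contribute at most $\Delta\sqrt\kappa$. There are then four cases.
\begin{itemize}
\item A new link to a new node contributes at most $2$ in total, including the choice of whether it is in $T$.
\item A new link to a visited node contributes at most $2\Delta(L+1)/(cn)\le n^{-1/3}$. This happens $\chi$ times.
\item An old link in $T$ is determined by the port, and contributes at most $1$.
\item An old link outside $T$ carries another factor $p_e$, and these sum to at most $1$.
\end{itemize}
The circuits with $\chi+\ell>q$ thus contribute at most
\[
2^{\Delta/c}\Delta n\,(5\Delta\sqrt\kappa)^Ln^{-q/3}\le2^{\Delta/c}\Delta n\,\rho^{L/2}
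\]
to $\E\operatorname{tr}B^m$, where we fix $q=\lceil6\Lambda\log(5\Delta\sqrt{\kappa/\rho})\rceil$. This $q$ does not depend on $c$ or $k$.

In the next two steps we fix the matching, and bound the sum of the absolute weights of the circuits with $\chi+\ell\le q$.

\emph{Step 3: Pendant trees.} In the graph of a circuit, repeatedly delete nodes of degree one other than the starting node. Call the remainder the \emph{core}. Every step is a core step, an outward step in a pendant tree, or an inward step in such a tree. A leg has no reversals. It therefore consists of inward steps, then core steps, then outward steps. So there are at most $(k+1)^{2m}$ patterns of step types. The core steps form a closed \emph{core walk}, made of at most $m$ tame paths, which we call \emph{pieces}.

Fix the pattern and the core walk. Pair outward and inward steps as brackets, so that paired steps are reversals of each other. A \emph{strand} is a maximal run of consecutive outward steps in one leg whose partners are consecutive in one leg. The first step of a strand either begins the outward part of a leg, or is paired with the last inward step of a leg. Hence there are at most $2m$ strands.

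The absolute weight of the circuit is at most $K_0^m$ times the product of $|w|$ over the pieces and of $w^2$ over the strands. The starting node of a strand is determined by the core walk and the earlier strands. Sum over the strands in reverse order of time, using \eqref{eq:l2}. If there are $L_0$ core steps, this gives a factor at most $K_0^m\rho^{(L-L_0)/2}$.

\emph{Step 4: The core.} The starting node and the nodes of core degree at least three cut the core into at most $3q$ arcs. So there are at most $K_0L^{3q}\le2^m$ rooted cores, up to isomorphism.

A piece consists of a self-avoiding path, a walk round one cycle in a fixed direction, and another self-avoiding path, any of which may be empty. Given its start and length, a self-avoiding path or a cycle is determined by the sequence of at most $3q+1$ directed arcs that it meets. Thus a piece with given start and length has at most $K_0k^3$ possibilities in a given core. For a fixed pattern, the core and its walk therefore have at most $(K_0k^3)^m$ isomorphism types. Fix one of them.

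Mark the ends of the arcs, of the pieces and of the lone links. The lone links can be located in at most $(L+1)^q\le2^m$ ways, and we fix their locations too. The marks cut the core into at most $3m$ \emph{chains}. Each traversal of a chain is complete and lies within one piece.

A pendant tree can be attached only at the starting node or at the end of a piece. So an unmarked core node carries exactly two link ends of the whole circuit. A piece passes through it, so these ends use different ports. A link used once and having two unmarked ends would therefore be lone, which is impossible. It follows that a chain traversed only once has at most two links.

For each chain keep its first two traversals, or its only one. The other core steps form at most $7m$ paths. By \eqref{eq:l2}, such a path with $j$ steps has $|w|\le K_0\rho^{j/2}$. The entries of $N$ at the cuts contribute at most $K_0^m$.

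Now sum over the actual nodes and ports. The starting node has $n$ choices. Order the chains so that each starts at a node already chosen, and drop all other constraints. A chain with $j$ links contributes $\sum w^2\le K_0\rho^j$ if it is kept twice. It contributes $\sum|w|\le K_0\rho^{j/2}$ if it is kept once, since then $j\le2$. The total for one type is at most $nK_0^m\rho^{L_0/2}$.

\emph{Step 5: Conclusion.} Since $2^{\Delta/c}\Delta\le2^m$ for large $n$, Steps 2--4 give
\[
\E\|B\|^m\le\E\operatorname{tr}B^m\le n(K_0k^5)^m\rho^{L/2}.
\]
By Markov's inequality, with probability at least $1-1/n$,
\[
\|B\|\le K_0k^5\rho^{k/2}n^{2/m}\le K_0k^5\big(\sqrt\rho\,e^{2/\Lambda}\big)^k .
\]
As $\sqrt\rho\,e^{2/\Lambda}<\theta$, this and \eqref{eq:tame} prove the lemma.

\subsection{Proof of Lemma~\ref{lem:plus}}\label{app:plus}

Take $\theta$, $K$, $k$ and a colouring as in Lemma~\ref{lem:bulk}. The operators $\mathcal M$ and $\mathcal P$ preserve quasi-local functions. On the finite network, $Mf$ is the evaluation of $\mathcal Mf$. By \eqref{eq:LLN}, $Pf$ differs from the evaluation of $\mathcal Pf$ by a vector whose largest entry tends to zero in probability. Applying \eqref{eq:bulk} to a local $f$ and using \eqref{eq:LLN} again gives
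\[
\|(\mathcal M(I-\mathcal P))^kf\|\le K\theta^k\|f\| .
\]
Local functions are dense in $L^2$, and $\mathcal P$ has finite rank. Thus $\mathcal M^k$ is within $K\theta^k$ of an operator of finite rank.

Let $k\to\infty$ and then $\theta\downarrow\sqrt\eta$. The essential spectral radius of $\mathcal M$ is at most $\sqrt\eta$. By the analytic Fredholm theorem~\cite[Ch.~XI]{GGK}, the spectrum in $\{|\lambda|>\sqrt\eta\}$ consists of isolated eigenvalues whose Riesz projections $E_\lambda$ have finite rank.

Let $\mathcal H_+$ be the closed subspace of functions $\sqrt{G_o}\,y_o$ with $y_o$ depending only on $\tau_o$. By \eqref{eq:A} and Lemma~\ref{lem:row}, it is invariant under $\mathcal M$. It is therefore invariant under the resolvent at points of large modulus. By analytic continuation, the same holds throughout the resolvent set in $\{|\lambda|>\sqrt\eta\}$, which is connected. Hence $E_\lambda\mathcal H_+\subset\mathcal H_+$.

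The functions $\sqrt G\,y$ with $y$ local are dense. So some finite-dimensional space $U$ of them satisfies $E_\lambda U=\operatorname{ran}E_\lambda$. For large $j$ we have $\mathcal M^jU\subset\mathcal H_+$, because $(A^jy)_o$ involves $y$ only at ports of depth $j$ in $\tau_o$, with coefficients depending on $\tau_o$. Since $\mathcal M$ is invertible on $\operatorname{ran}E_\lambda$,
\[
\operatorname{ran}E_\lambda=\mathcal M^jE_\lambda U=E_\lambda\mathcal M^jU\subset\mathcal H_+ .
\]
This proves the lemma.

\end{document}
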